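# A Short Proof of the Minimax Regret Bound for Easy Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattimore and Szepesvári (2019b) showed that a non-degenerate locally observable partial monitoring game with $k$ actions and $d$ outcomes has minimax regret at most $k^{3/2}(d+1)\sqrt{8n\log(k)}$. We give a short, self-contained proof of the stronger bound $2kd\sqrt{n\log(k)}$. Earlier proofs combine a minimax theorem with a procedure that moves probability mass along a tree. We replace both by the first-order optimality condition of one explicit convex function, which also supplies the algorithm. The same argument covers degenerate locally observable games.

## 1. Introduction

In partial monitoring a learner tries to keep its loss small while seeing only indirect evidence of what that loss is. A finite game has $k\ge2$ actions, $d$ outcomes, a loss function $\mathcal L:[k]\times[d]\to[0,1]$ and a signal function $\Phi:[k]\times[d]\to\Sigma$. The learner knows both functions and the horizon $n$. An adversary fixes hidden outcomes $x_1,\dots,x_n\in[d]$ in advance. In round $t$ the learner picks an action $A_t$, possibly at random, and is shown $\Phi(A_t,x_t)$. The regret of a policy $\pi$ and the minimax regret are
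$$
\mathfrak R_n(\pi,x)=\max_{a\in[k]}\mathbb E\left[\sum_{t=1}^n\big(\mathcal L(A_t,x_t)-\mathcal L(a,x_t)\big)\right],
\qquad
\mathfrak R_n^*=\inf_\pi\sup_{x}\mathfrak R_n(\pi,x).
$$
The main theorem of Lattimore and Szepesvári (2019b) concerns the non-degenerate locally observable games, which are defined in Section 5. It states that
$$
\mathfrak R_n^*\le k^{3/2}(d+1)\sqrt{8n\log(k)}. \tag{1}
$$

**Approach.** Suppose that exponential weights recommends a distribution $q$ over the actions. Sampling from $q$ may fail, because the actions needed to compare two good actions can have almost no mass under $q$. We sample instead from a distribution of the form
$$
p_a=\frac{\gamma}{\lambda+\mathbb E_{x\sim u}[\mathcal L(a,x)]},
$$
where $u$ is a distribution over outcomes, $\gamma>0$ is a parameter and $\lambda$ normalises $p$. Whatever $u$ is, local observability lets us estimate the relative loss of $a$ from actions that are at least as good as $a$ under $u$. These are played at least as often as $a$, so the estimate has second moment $O(1/p_a)$. We then choose $u$ so that the cost of playing $p$ in place of $q$ and the variance term of exponential weights have a small sum for every outcome. One convex minimisation does this.

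**Contributions.** Our main contribution is a simpler proof of (1). It consists of three short lemmas and the usual analysis of exponential weights, all proved below. It needs no minimax theorem, Bayesian analysis, water transfer operator or forced exploration. The resulting bound is smaller than (1) by a factor of more than $\sqrt{2k}$ and is attained by an explicit policy.

Two supplements are not needed for (1). Appendix A extends the argument to degenerate games. Appendix B gives a brief proof of the minimax theorem on which the original argument rests.

## 2. Related work

The study of finite partial monitoring began with Rustichini (1999). Regret of order $\sqrt n$, up to logarithms, for adversarial locally observable games is due to Foster and Rakhlin (2012), Bartók et al. (2014) and Lattimore and Szepesvári (2019a). The constants in these results can be arbitrarily large for fixed $k$ and $d$, a defect that (1) removed. The proof of (1) reduces to Bayesian regret by a minimax theorem over policies. It then applies the information ratio of Russo and Van Roy (2016) to a posterior that has been modified by the water transfer operator.

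The simplest earlier proof we know is exploration by optimisation (Lattimore and Szepesvári, 2020a; 2020b, Chapter 37). It gives $2mk^{3/2}\sqrt{3n\log(k)}$, where $m\le d$ is the largest number of distinct signals of an action. The method runs exponential weights and optimises jointly over the sampling distribution and the estimator. To bound the optimal value, one exchanges the players using Sion's theorem, constructs a response by water transfer and mixes in uniform exploration. Tsuchiya et al. (2024) also use Sion's theorem and water transfer, and Di Gennaro et al. (2025) use a minimax theorem in the linear setting.

From this line of work we keep two ideas: sampling from a distribution other than the one exponential weights recommends, and summing estimators along paths of decreasing loss. Lemma 2 replaces the three steps just listed. Lemmas 5 and 6 are versions of known facts that the earlier proofs also need.

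The form of $p$ is known as inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), and its connection to the log barrier appears in Foster et al. (2020). Balagopalan et al. (2026) have already used it in locally observable partial monitoring. Their setting is stochastic and contextual, and $u$ is a regression estimate of the true outcome distribution. Against an adversary there is no such distribution to estimate, and the step we add is to compute $u$ from $q$. This step follows a principle of Xu and Zeevi (2023), who choose a fictitious belief by optimisation and obtain a worst-case guarantee from first-order optimality. Their objective is an information ratio over joint laws of the environment and the optimal action. Ours is a linear function plus a log barrier.

## 3. Notation and conventions

We write $[k]=\{1,\dots,k\}$, $\mathbf 1$ for the all-ones vector, $e_x$ for a standard basis vector and $\Delta^{d-1}$ for the set of probability vectors in $\mathbb R^d$. Logarithms are natural. The loss function is also viewed as a $k\times d$ matrix $\mathcal L$ with rows $\ell_a$. Thus $(\mathcal Lu)_a=\langle\ell_a,u\rangle$ is the expected loss of $a$ when the outcome has law $u$. An action is *optimal at $u$* if it minimises this quantity. Expectation conditioned on the first $t-1$ rounds is denoted by $\mathbb E_t$.

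We use one textbook fact about polytopes (Schrijver, 1986, Chapter 8). If a polytope is defined by finitely many affine inequalities in an affine space and has full dimension there, then the inequalities that define facets suffice to define it.

## 4. The regret variance tradeoff

We begin with a bound for any game in which each action can be evaluated using only actions that are no worse than itself. Let $\mathcal C\subseteq[k]$ be a set that contains an optimal action at every $u\in\Delta^{d-1}$. For the proof of (1) the reader may take $\mathcal C=[k]$.

**Theorem 1.** *Let $B>0$. Suppose that for every $u\in\Delta^{d-1}$ there are an action $o$ that is optimal at $u$ and functions $g_a:[k]\times\Sigma\to[-B,B]$, one for each $a\in\mathcal C$, such that*

*(a) $\sum_{b=1}^k g_a(b,\Phi(b,x))=\mathcal L(a,x)-\mathcal L(o,x)$ for all $x\in[d]$;*

*(b) $g_a(b,\cdot)=0$ whenever $\langle\ell_b,u\rangle>\langle\ell_a,u\rangle$.*

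*Then $\mathfrak R_n^*\le 2kB\sqrt{n\log(k)}$.*

The sampling distribution comes from the next lemma. Let
$$
Z=\{\mathcal Lu+\lambda\mathbf 1:u\in\Delta^{d-1},\ \lambda\in\mathbb R\}.
$$
This is the sum of a polytope and a line, so it is closed and convex.

**Lemma 2.** *Let $q\in\Delta^{k-1}$ and $\gamma>0$. The function*
$$
F_q(z)=\langle q,z\rangle-\gamma\sum_{a=1}^k\log(z_a)
$$
*has a minimiser $z$ on $Z\cap(0,\infty)^k$. The vector $p$ with $p_a=\gamma/z_a$ lies in $\Delta^{k-1}$ and satisfies*
$$
\langle p-q,\mathcal Le_x\rangle+\gamma\sum_{a=1}^k\frac{q_a}{p_a}\le\gamma k\qquad\text{for all }x\in[d]. \tag{2}
$$

*Proof.* The coordinates of a point in $Z$ differ by at most one, so on the feasible set
$$
F_q(z)\ge\sum_{a=1}^k\big(z_a/k-\gamma\log(z_a)\big)-1.
$$
Each summand is bounded below and tends to infinity as $z_a\to0$ or $z_a\to\infty$. Hence the sublevel sets are compact and a minimiser $z$ exists.

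The gradient of $F_q$ at $z$ is $q-p$. For any $z'\in Z$, a small step from $z$ towards $z'$ remains feasible, so
$$
\langle q-p,z'-z\rangle\ge0.
$$
Taking $z'=z\pm\mathbf 1$ shows that $\sum_ap_a=1$. Taking $z'=\mathcal Le_x$ gives
$$
\langle p-q,\mathcal Le_x\rangle\le\langle p-q,z\rangle=\gamma k-\gamma\sum_{a=1}^k\frac{q_a}{p_a}.\qquad\blacksquare
$$

The policy is as follows. Any choices it leaves open are made by a fixed rule.

> **Algorithm 1.** Input: $\eta>0$ and $\gamma>0$. For $t=1,\dots,n$:
>
> 1. Let $Q_{ta}\propto\exp\big(-\eta\sum_{s<t}\hat y_{sa}\big)$ for $a\in\mathcal C$, and $Q_{ta}=0$ otherwise.
> 2. Let $z_t=\mathcal Lu_t+\lambda_t\mathbf 1$ be the minimiser in Lemma 2 for $q=Q_t$, and let $P_{ta}=\gamma/z_{ta}$.
> 3. Let $o_t$ and $(g_{ta})_{a\in\mathcal C}$ be given by the hypothesis of Theorem 1 for $u=u_t$.
> 4. Sample $A_t\sim P_t$ and set $\hat y_{ta}=g_{ta}(A_t,\Phi(A_t,x_t))/P_{tA_t}$ for $a\in\mathcal C$.

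*Proof of Theorem 1.* Fix $x_1,\dots,x_n$. Let $a^*\in\mathcal C$ be optimal at their empirical distribution, so that $a^*$ is a best action in hindsight. By (a), for every $u$ and its action $o$,
$$
|\mathcal L(a,x)-\mathcal L(o,x)|\le kB\qquad\text{for all }a\in\mathcal C\text{ and }x\in[d]. \tag{3}
$$
If $n\le4\log(k)$, then always playing one such $o$ gives regret at most $nkB\le2kB\sqrt{n\log(k)}$. Otherwise run Algorithm 1 with
$$
\eta=\frac1{kB}\sqrt{\frac{\log(k)}n},\qquad\gamma=\eta kB^2,
$$
and note that $\eta kB\le1/2$.

*Step 1: the estimates.* Let $a\in\mathcal C$. By (b), if $g_{ta}(b,\cdot)\ne0$, then $z_{tb}\le z_{ta}$ and hence $P_{tb}\ge P_{ta}$. Together with (a) this yields
$$
\mathbb E_t[\hat y_{ta}]=\mathcal L(a,x_t)-\mathcal L(o_t,x_t),
\qquad
\mathbb E_t[\hat y_{ta}^2]=\sum_{b=1}^k\frac{g_{ta}(b,\Phi(b,x_t))^2}{P_{tb}}\le\frac{kB^2}{P_{ta}}. \tag{4}
$$
The action $o_t$ is optimal at $u_t$, so it has the largest probability under $P_t$. This probability is at least $1/k$, which means that $z_{to_t}\le\gamma k$. By (3), $z_{ta}\le\gamma k+kB$. Therefore
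$$
\eta|\hat y_{ta}|\le\frac{\eta B}{P_{ta}}=\frac{z_{ta}}{kB}\le\eta kB+1\le\frac32.
$$

*Step 2: exponential weights.* For $|s|\le3/2$, the power series of the exponential gives $e^s-1-s\le\frac49(e^{3/2}-\frac52)s^2\le s^2$. Let $W_t=\sum_{a\in\mathcal C}\exp(-\eta\sum_{s<t}\hat y_{sa})$. Using $\log(1+s)\le s$,
$$
\log\frac{W_{t+1}}{W_t}=\log\sum_{a\in\mathcal C}Q_{ta}e^{-\eta\hat y_{ta}}
\le-\eta\sum_{a\in\mathcal C}Q_{ta}\hat y_{ta}+\eta^2\sum_{a\in\mathcal C}Q_{ta}\hat y_{ta}^2.
$$
Sum over $t$ and use $W_1\le k$ and $W_{n+1}\ge\exp(-\eta\sum_t\hat y_{ta^*})$ to obtain
$$
\sum_{t=1}^n\sum_{a\in\mathcal C}Q_{ta}(\hat y_{ta}-\hat y_{ta^*})\le\frac{\log(k)}\eta+\eta\sum_{t=1}^n\sum_{a\in\mathcal C}Q_{ta}\hat y_{ta}^2.
$$
Now take expectations and apply (4). The terms $\mathcal L(o_t,x_t)$ cancel, leaving
$$
\mathbb E\left[\sum_{t=1}^n\big(\langle Q_t,\mathcal Le_{x_t}\rangle-\mathcal L(a^*,x_t)\big)\right]
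\le\frac{\log(k)}\eta+\gamma\,\mathbb E\left[\sum_{t=1}^n\sum_{a=1}^k\frac{Q_{ta}}{P_{ta}}\right].
$$

*Step 3: the regret.* Since $\mathbb E_t[\mathcal L(A_t,x_t)]=\langle P_t,\mathcal Le_{x_t}\rangle$, the last display and (2) give
$$
\begin{aligned}
\mathfrak R_n(\pi,x)
&\le\frac{\log(k)}\eta+\mathbb E\left[\sum_{t=1}^n\left(\langle P_t-Q_t,\mathcal Le_{x_t}\rangle+\gamma\sum_{a=1}^k\frac{Q_{ta}}{P_{ta}}\right)\right]\\
&\le\frac{\log(k)}\eta+n\gamma k=2kB\sqrt{n\log(k)}.\qquad\blacksquare
\end{aligned}
$$

## 5. Finite partial monitoring games

The *cell* of action $a$ is the polytope $C_a\subseteq\Delta^{d-1}$ of distributions at which $a$ is optimal. The action is *Pareto optimal* if $\dim(C_a)=d-1$ and *degenerate* if not. Distinct actions with the same loss vector are *duplicates*. A game is *non-degenerate* if it has neither degenerate actions nor duplicates.

Two Pareto optimal actions $a,b$ are *neighbours* if $\dim(C_a\cap C_b)=d-2$. For neighbours, let $\mathcal N_{ab}=\{c:C_a\cap C_b\subseteq C_c\}$. In a non-degenerate game this set is just $\{a,b\}$, as we recall in Appendix A. (The arXiv text of Lattimore and Szepesvári (2019b) prints the inclusion in reverse. The set it describes in words is the one used here.)

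A game is *locally observable* if every ordered pair of neighbours $a,b$ has an *estimation function*. This is a function $f_{ab}:[k]\times\Sigma\to\mathbb R$ with $f_{ab}(c,\cdot)=0$ for $c\notin\mathcal N_{ab}$ and
$$
\sum_{c=1}^kf_{ab}(c,\Phi(c,x))=\mathcal L(a,x)-\mathcal L(b,x)\qquad\text{for all }x\in[d]. \tag{5}
$$
Let $v\ge0$ be the least number such that all these functions can be chosen with $\|f_{ab}\|_\infty\le v$. Let $m=\max_a|\{\Phi(a,x):x\in[d]\}|$.

**Summary of results.** The first theorem implies (1) for all $k$, $d$ and $n$.

**Theorem 3.** *Every non-degenerate locally observable game satisfies*
$$
\mathfrak R_n^*\le2k\min\{d,\,2m-1\}\sqrt{n\log(k)}.
$$

For games that may be degenerate, Lattimore and Szepesvári (2019b) obtain $vk^{3/2}\sqrt{8n\log(k)}$. Since $k\ge2$, this follows from the next theorem, which is proved in Appendix A.

**Theorem 4.** *Every locally observable game satisfies $\mathfrak R_n^*\le4kv\sqrt{n\log(k)}$.*

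## 6. Proof of Theorem 3

Throughout this section the game is non-degenerate and $B=\min\{d,2m-1\}$. We verify the hypothesis of Theorem 1 with $\mathcal C=[k]$. The first lemma is the fact behind the simplex method, and it does not involve the signals.

**Lemma 5.** *If $a$ is not optimal at $w\in\Delta^{d-1}$, then $a$ has a neighbour $b$ with $\langle\ell_b,w\rangle<\langle\ell_a,w\rangle$.*

*Proof.* In the affine space $\{u:\sum_xu_x=1\}$, the cell $C_a$ has full dimension and is defined by the inequalities $u_x\ge0$ and $\langle\ell_a-\ell_b,u\rangle\le0$. Since $w\notin C_a$, it violates an inequality that defines a facet. As $w$ is non-negative, this inequality belongs to some action $b$. The facet is then $C_a\cap C_b$, so $b$ is a neighbour of $a$. $\blacksquare$

The second lemma is a one-sided form of Lemma 9 of Lattimore and Szepesvári (2019a). The graph argument is also due to those authors.

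**Lemma 6.** *If the game is locally observable, then for neighbours $a,b$ the estimation function can be chosen with $0\le f_{ab}(a,\cdot)\le B$ and $-B\le f_{ab}(b,\cdot)\le0$.*

*Proof.* Form a graph that has, for each outcome $x$, an edge between the vertices $(a,\Phi(a,x))$ and $(b,\Phi(b,x))$. It has at most $d$ edges and $2m$ vertices, so two vertices in the same component are joined by a path with at most $B$ edges.

Take any estimation function. Label the vertices by $h(a,\sigma)=f_{ab}(a,\sigma)$ and $h(b,\sigma)=-f_{ab}(b,\sigma)$. Then (5) says exactly that the difference of the labels across edge $x$ is $\mathcal L(a,x)-\mathcal L(b,x)$, which lies in $[-1,1]$. Subtract from each label the smallest label in its component. The differences are unchanged, and now $0\le h\le B$. Recover $f_{ab}$ from the new labels and set it to zero off the vertex set. $\blacksquare$

*Proof of Theorem 3.* Fix $u\in\Delta^{d-1}$. We break ties by a standard perturbation. Every $w\in\Delta^{d-1}$ sufficiently close to $u$ satisfies
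$$
\langle\ell_b,u\rangle>\langle\ell_a,u\rangle\ \Longrightarrow\ \langle\ell_b,w\rangle>\langle\ell_a,w\rangle\qquad\text{for all }a,b\in[k]. \tag{6}
$$
There are no duplicates, so the points where two actions tie form a nowhere dense subset of the simplex. Choose $w$ satisfying (6) with no ties. Let $o$ be the unique optimal action at $w$. By (6), it is also optimal at $u$.

Given an action $a$, repeated use of Lemma 5 produces a path of neighbours $a=a_0,a_1,\dots,a_j=o$ along which the expected loss under $w$ strictly decreases. With the functions from Lemma 6, let
$$
g_a=\sum_{i=1}^jf_{a_{i-1}a_i}. \tag{7}
$$
Condition (a) follows from (5) by telescoping. If $\langle\ell_b,u\rangle>\langle\ell_a,u\rangle$, then (6) shows that $b$ is not on the path, which gives (b). Finally, the path leaves each action at most once and enters it at most once. So each value of $g_a$ is the sum of a number in $[0,B]$ and a number in $[-B,0]$, and $\|g_a\|_\infty\le B$. Theorem 1 completes the proof. $\blacksquare$

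## 7. Discussion and future directions

The water transfer operator modifies a given distribution until its probabilities increase along paths of decreasing loss. Inverse gap weighting has this property from the start, for every $u$. The choice of $u$ is therefore free to handle the adversary, which was previously the job of the minimax theorem. The same formula keeps the probabilities far enough from zero that no uniform exploration is required.

**Computation.** The minimisation in Algorithm 1 is a convex problem in the $d+1$ variables $(u,\lambda)$. It does not involve the signal function. The neighbour relation and the estimation functions can be computed before play begins.

**Constants.** We do not know whether the linear dependence on $k$ in Theorem 3 is necessary, or whether the factor $\sqrt{\log(k)}$ can be removed.

**Other games.** We have treated only locally observable games. The bounds of Lattimore and Szepesvári (2019b) for globally observable games, bandits, and cops and robbers are separate results that we do not revisit.

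## Appendix A. Proof of Theorem 4

The following lemma is due to Bartók et al. (2014). We include a proof.

**Lemma 7.** *If $a,b$ are neighbours and $c\in\mathcal N_{ab}$, then $\ell_c=\alpha\ell_a+(1-\alpha)\ell_b$ for some $\alpha\in[0,1]$.*

*Proof.* The set $C_a\cap C_b$ has dimension $d-2$ and lies in a hyperplane that misses the origin. Its linear span therefore has dimension $d-1$. Both $\ell_c-\ell_b$ and the non-zero vector $\ell_a-\ell_b$ are orthogonal to this span, so $\ell_c-\ell_b=\alpha(\ell_a-\ell_b)$ for some real $\alpha$. Taking the inner product with a point of $C_b\setminus C_a$ shows that $\alpha\ge0$. By symmetry, $1-\alpha\ge0$. $\blacksquare$

If $0<\alpha<1$, then $C_c\subseteq C_a\cap C_b$ and $c$ is degenerate. Otherwise $c$ equals or duplicates $a$ or $b$. This is why $\mathcal N_{ab}=\{a,b\}$ in a non-degenerate game.

*Proof of Theorem 4.* Let $\mathcal C$ contain one action for each distinct loss vector of a Pareto optimal action. Cells are closed and degenerate cells are nowhere dense, so the cells of $\mathcal C$ cover the simplex. Thus $\mathcal C$ contains an optimal action at every point. Deleting the other actions leaves the cells of $\mathcal C$ unchanged and gives a non-degenerate game, so Lemma 5 holds within $\mathcal C$. If $|\mathcal C|=1$, then playing its only action has zero regret. Otherwise neighbours exist and $v>0$.

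Given $u$, choose $w$ satisfying (6) with no ties among the actions in $\mathcal C$. Let $o\in\mathcal C$ be optimal at $w$, and hence at $u$. For $a\in\mathcal C$, take a path $a=a_0,\dots,a_j=o$ in $\mathcal C$ as before. Define $g_a$ by (7), using estimation functions of the original game with norm at most $v$. Condition (a) again follows by telescoping.

By Lemma 7, if $f_{a_{i-1}a_i}(c,\cdot)\ne0$, then
$$
\langle\ell_c,w\rangle\in\big[\langle\ell_{a_i},w\rangle,\ \langle\ell_{a_{i-1}},w\rangle\big].
$$
In particular $\langle\ell_c,w\rangle\le\langle\ell_a,w\rangle$, so (b) follows from (6). These $j$ intervals have positive length and lie end to end, so no number belongs to more than two of them. Hence $\|g_a\|_\infty\le2v$, and Theorem 1 applies with $B=2v$. $\blacksquare$

## Appendix B. Minimax theorem

Nothing above uses the minimax theorem of Lattimore and Szepesvári (2019b), but it also has a short proof. The original works with Radon measures on deterministic policies. These can be avoided by combining the sequence form of a strategy (von Stengel, 1996) with a classical separation and compactness argument, in the spirit of Fan (1953).

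In this appendix the outcomes lie in an arbitrary set $\mathcal X$, and $\Sigma$ is also arbitrary. A history is a sequence of action-signal pairs. Let $\Pi$ be the set of all maps from histories of length less than $n$ to $\Delta^{k-1}$. Let $\mathscr Q$ be the set of finitely supported probability distributions on $\mathcal X^n$.

**Theorem 8** (Lattimore and Szepesvári, 2019b). *For every game with finitely many actions,*
$$
\inf_{\pi\in\Pi}\sup_{x\in\mathcal X^n}\mathfrak R_n(\pi,x)=\sup_{\nu\in\mathscr Q}\min_{\pi\in\Pi}\sum_x\nu(x)\,\mathfrak R_n(\pi,x).
$$

*Proof.* The space $\Pi$ is a product of simplices, so it is compact by Tychonoff's theorem. Define weights on histories by
$$
\rho_\pi(\emptyset)=1,\qquad\rho_\pi(h,a,\sigma)=\rho_\pi(h)\,\pi(h)_a.
$$
For fixed $x$, exactly $k^n$ histories of length $n$ are consistent with $x$, and each such $h$ occurs with probability $\rho_\pi(h)$. So $\mathfrak R_n(\pi,x)$ is a linear function of finitely many weights and is continuous in $\pi$. In particular, the minimum on the right-hand side is attained. Call the right-hand side $V$. The left-hand side is at least $V$, because an average never exceeds a supremum.

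The set of weight functions is convex. Indeed, let $\rho$ be a convex combination of $\rho_\pi$ and $\rho_{\pi'}$. Then $\rho(h,a,\sigma)$ does not depend on $\sigma$, and its sum over $a$ is $\rho(h)$. Define $\pi''(h)_a=\rho(h,a,\sigma)/\rho(h)$, choosing $\pi''(h)$ arbitrarily when $\rho(h)=0$. Induction on the length of the history gives $\rho_{\pi''}=\rho$.

It follows that for every finite non-empty $S\subseteq\mathcal X^n$ the set
$$
K=\{(\mathfrak R_n(\pi,x))_{x\in S}:\pi\in\Pi\}\subseteq\mathbb R^S
$$
is compact and convex. Suppose that $K$ misses $O=(-\infty,V]^S$. Strict separation gives a non-zero $\nu\in\mathbb R^S$ with
$$
\min_{r\in K}\langle\nu,r\rangle>\sup_{r\in O}\langle\nu,r\rangle.
$$
The supremum is finite, so $\nu$ is non-negative, and we may scale it to be a probability vector. The supremum then equals $V$, contradicting the definition of $V$.

Hence any finitely many of the closed sets $\{\pi:\mathfrak R_n(\pi,x)\le V\}$ have a common point. By compactness all of them do, and a policy in their intersection has regret at most $V$ for every $x$. $\blacksquare$
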